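# Slow Cross Learners with Heavy-Tailed Learning Times Lock In to the Unique, Completely Mixed Equilibrium of a Stable Game

Claude

*Autonomous unpublished manuscript*

## Abstract

We study large, randomly matched populations whose members revise mixed strategies by Cross's reinforcement rule. Each agent has her own constant step size, inversely proportional to her learning time. The game is stable, for example zero-sum, and has a unique Nash equilibrium, which is completely mixed. Initial strategies are independent of learning times and have finite logarithmic moments. In the zero-sum case the continuous-time limit of the model never converges to equilibrium from any other initial mean. We show that the model itself can. If learning times have a power tail with exponent in (0,1), and steps are small enough, then every agent locks in to a pure action and the population shares converge exactly to the equilibrium, at a polynomial rate. If instead learning times have finite mean, then in a zero-sum game with small steps the shares never converge to the equilibrium unless they start there.

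## 1 Introduction

Nash (1950) suggested that a mixed equilibrium describes a population of people who each use a pure action, arrived at through experience. Whether simple learning produces such a population is a basic question for the theory of learning in games. Zero-sum games are a hard case, because adaptive behaviour tends to circle their mixed equilibria or move away from them (Crawford, 1974).

The rule of Cross (1973), known in engineering as the linear reward-inaction scheme, is among the simplest models of learning from experience. An agent raises the probability of the action she has just used, in proportion to the payoff it earned. Two results suggest that this rule cannot find a mixed equilibrium. Börgers and Sarin (1997) show that two Cross learners who play each other are eventually absorbed at pure strategies. Lahkar and Seymour (2008), whose model is our starting point, place the learners in large populations and let the step size go to zero. They obtain a continuity equation for the distribution of mixed strategies, and show that its solutions are periodic in games such as Matching Pennies.

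In this paper we keep the steps positive and let them differ across agents. Both effects are then present. The population cycles, while its members drop out of the cycle by locking in to pure actions. We ask where the process ends.

The answer depends on the slowest agents. Consider a stable game with a unique, completely mixed equilibrium. Suppose that initial strategies satisfy a mild moment condition, and that the share of agents with learning time at least $y$ is of order $y^{-\gamma}$, with $0<\gamma<1$. Theorem 2.1 shows that, once the overall scale of the steps is below a threshold, the shares of agents who lock in to the various actions are *exactly* the equilibrium probabilities. There is no error term in the step size, although each agent sees only her own payoffs and never changes her rule. Theorem 2.2 shows that in zero-sum games exact convergence fails whenever learning times have finite mean, unless the mean strategy starts at equilibrium. So $\gamma=1$ is the critical exponent.

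The proof follows the set of actions that an agent will ever use again. We first show that her regret against these actions is bounded uniformly in time. We then show that lock-in corrects itself. If too few agents retain some group of actions, that group must build up a large lead in cumulative payoff. The lead makes undecided agents abandon the other actions first, and so the equilibrium never becomes unattainable.

Earlier work reaches mixed equilibria by changing the rule or the game. Lakshmivarahan and Narendra (1981, 1982) treat the unmodified rule in zero-sum games with a pure saddle point, and add a penalty term for the mixed case. Yazidi, Silvestre and Oommen (2023) add barriers, and Bauer et al. (2025) add mutation. These devices prevent lock-in and give approximate equilibria. Fudenberg and Kreps (1993) perturb payoffs, Beggs (2005) studies decreasing steps, and Leslie and Collins (2003) put the players on separate time scales. For related rules, noise pushes individual players towards pure strategies (Bailey, Nagarajan and Piliouras, 2021; Cauvin, Legacci and Mertikopoulos, 2025). Hopkins (1999) observes that aggregate learning can differ qualitatively from individual learning. Closest to our conclusion is the "sorting" found by Duffy and Hopkins (2005) in market entry games, and by Bou Dagher, Perepelitsa and Zatorska (2026) in a diffusion model of those games. There the payoffs themselves pull the aggregate towards equilibrium, which they do not in zero-sum games. We know of no earlier theorem giving exact convergence to a mixed equilibrium of a zero-sum game under the unmodified rule with constant steps.

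Section 2 sets out the model and states the theorems. Section 3 studies a single agent. Sections 4 and 5 prove the two theorems. Section 6 applies them to $2\times2$ games and to finite populations, and section 7 concludes. The longer single-agent proofs are in the appendix.

## 2 Cross Learning in Population Games

### 2.1 The model

There is either one population playing a symmetric game with matrix $U$, or two populations playing an asymmetric game with matrices $U$ and $V$. Population $l$ has unit mass and a set $S^l$ of between $2$ and $n$ actions. All payoffs lie in $[\underline u,1]$, with $\underline u>0$. For a profile $m=(m^l)$ of mean strategies, write $\mathcal Um$ for the profile of expected payoff vectors. Thus $\mathcal Um=Um$ in the first case and $\mathcal Um=(Um^2,Vm^1)$ in the second.

An agent in population $l$ has a permanent *speed* $r\in(0,1]$, drawn from a distribution $\mu_l$. Her *learning time* is $1/r$ and her step size is $h=\tau r$, where $\tau$ is common to everyone. In round $t=0,1,\dots$ she draws an action $I_t$ from her mixed strategy $x(t)$, meets an independently drawn opponent, and earns a payoff $u_t$. She then sets
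$$x(t+1)=x(t)+h\,u_t\,\big(e_{I_t}-x(t)\big),\tag{1}$$
where $e_j$ is the $j$-th unit vector. When all speeds equal one, this is Rule 1 of Lahkar and Seymour (2008).

Probabilities and expectations refer to a randomly chosen agent of the population in question. We write $P_r$ and $E_r$ when conditioning on her speed. The mean strategies are $m^l(t)=E\,x(t)$, and the expected payoffs are $c(t)=\mathcal Um(t)$. Both sequences are deterministic. Throughout we assume:

**(I)** In each population, $x(0)$ is independent of $r$, and $E\log(1/x_j(0))<\infty$ for every action $j$.

This allows any bounded initial density and any interior point mass.

Define the cumulative payoffs of the actions and of the agent by
$$C(t)=\tau\sum_{s<t}c(s),\qquad \Pi(t)=\tau\sum_{s<t}x(s)\cdot c(s).$$
We omit population superscripts when no confusion can arise. We write $|\cdot|$ for the maximum norm, and $\|B\|$ for the largest difference between two coordinates of $B$ in the same population. The letters $K$ and $\kappa$ denote large and small positive constants that may change from line to line. They depend only on the game and the distributions of $x(0)$ and $r$, and never on $\tau$ or $t$.

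### 2.2 Stable games

We make two assumptions about the game. With one population, equilibrium means symmetric equilibrium.

**(G1)** There is exactly one Nash equilibrium $\bar x$, and it is completely mixed.

**(G2)** There are weights $\omega_l>0$ such that $\langle z,\mathcal Uz\rangle\le0$ for every difference $z$ of two profiles, where $\langle z,z'\rangle=\sum_l\omega_l\,z^l\cdot z'^{\,l}$.

Up to the weights, (G2) defines the stable games of Hofbauer and Sandholm (2009). We call the game *conservative* if (G2) holds with equality. All constant-sum games are conservative.

At $\bar x$ all actions of a population earn the same payoff. If $\|\mathcal Uz\|=0$, then $\bar x+\epsilon z$ is an equilibrium for small $\epsilon$, so $z=0$. Hence $|z|\le K\|\mathcal Uz\|$ whenever the coordinates of each $z^l$ sum to zero, and
$$\Big|\sum_{s=t_1}^{t_2-1}(m(s)-\bar x)\Big|\le \frac K\tau\,\|C(t_2)-C(t_1)\|.\tag{2}$$
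From (G2) we obtain
$$\sum_l\omega_l\,E\,\Pi^l(t)-\langle\bar x,C(t)\rangle=\tau\sum_{s<t}\big\langle m(s)-\bar x,\ \mathcal U(m(s)-\bar x)\big\rangle\le0,\tag{3}$$
with equality in conservative games. These are versions of the familiar time-average property and constant of motion of the replicator dynamics (Hofbauer and Sigmund, 1998).

### 2.3 The main results

We say that learning times are *heavy-tailed* if:

**(H)** There is $\gamma\in(0,1)$ such that $\kappa y^\gamma\le\mu_l(0,y]\le Ky^\gamma$ for every $l$ and every $y\in(0,1]$.

**Theorem 2.1** *Assume (I), (G1), (G2) and (H). There is $\tau_0>0$, depending on the game and the distributions of $x(0)$ and $r$, with the following property. For every $\tau\le\tau_0$, almost every agent eventually plays a single action, and*
$$|m(t)-\bar x|\le K(1+\tau^2t)^{-\gamma/2}\qquad\text{for all }t\ge0.$$

**Theorem 2.2** *Assume (I) and (G1), and let the game be conservative. Suppose that $\int r^{-1}d\mu_l<\infty$ for every $l$, and that $m(0)\ne\bar x$. There is $h_0>0$, depending only on $n$ and $\underline u$, such that for every $\tau\le h_0$ the sequence $m(t)$ converges to a profile that is not a Nash equilibrium.*

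## 3 A Single Agent in a Given Environment

Like Lahkar and Seymour, we first treat the payoff sequence as given. In this section we use only one property of the environment. Given the agent's past and $I_t=j$, her payoff lies in $[\underline u,1]$ and has a non-random mean $c_j(t)$. We assume $h\le h_0$, where $h_0$ is small and depends only on $n$ and $\underline u$.

The agent's *live actions* at time $t$ are
$$A_t=\{I_s:s\ge t\}.$$
These sets are nonempty and decreasing, and they depend on the future. She is *locked in* at time $t$ if $A_t$ has one element.

Define $M_j(t)=x_j(t)\,e^{-r(C_j(t)-\Pi(t))}$. Then $M(0)=x(0)$, and
$$x_j(t)=\frac{M_j(t)e^{rC_j(t)}}{\sum_kM_k(t)e^{rC_k(t)}},\qquad \Pi(t)=\frac1r\log\sum_kM_k(t)e^{rC_k(t)}.\tag{4}$$
In the continuous-time limit $M$ is constant, and (4) is the solution formula of Lahkar and Seymour. So $M$ records the effect of positive steps. Write $M_j(t+1)=(1+\zeta_j)M_j(t)$, and let $o_j=(1-x_j)/x_j$ be the odds against action $j$.

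**Lemma 3.1** *Conditionally on the history before round $t$, with constants depending only on $\underline u$:*

1. *$P(j\in A_t)\le x_j/(\underline uh)$ and $P(j\notin A_t)\le e^{-x_j/h}$.*
2. *$-2h\le\zeta_j\le2h(1+o_j)$, $\ -h^2\le E\zeta_j\le0$, and $E\zeta_j^2\le2h^2o_j$.*
3. *The quantity $\Gamma_j=-2\log E\sqrt{1+\zeta_j}$ satisfies $\Gamma_j\ge\kappa\min(h,h^2o_j)$. Moreover, there is $K_0$ such that $\Gamma_j\ge h(c_j-\underline u/4)$ whenever $ho_j\ge K_0$.*

A proof is given in Appendix A.1. In particular, each $M_j$ is a supermartingale. The next result says that $M_j$ rarely falls far unless action $j$ is abandoned for good. It is proved in Appendices A.2–A.5.

**Proposition 3.2** *There are constants, depending only on $n$ and $\underline u$, such that for every environment, every interior $x(0)$ and every $t$,*
$$P_r(|A_t|>1)\le Ke^{-\kappa h\sqrt t},\qquad E_r\max_{j\in A_t}\log^+\frac{M_j(0)}{M_j(t)}\le K.\tag{5}$$

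With (I), the second bound gives $E_r\max_{j\in A_t}\log^+(1/M_j(t))\le K$. Since $r(C_j-\Pi)\le\log(1/M_j)$, we obtain a regret bound and, by Markov's inequality, a tail bound:
$$E_r\Big[\max_{j\in A_t}C_j(t)-\Pi(t)\Big]\le\frac Kr,\tag{6}$$
$$P_r\big(j\in A_t,\ M_j(t)\le e^{-L}\big)\le\frac KL\qquad(L>0).\tag{7}$$

We also need to know that an action near the top of the payoff ranking is not lost quickly.

**Lemma 3.3** *Let $L\ge1$, and suppose that $\max_kC_k(t)-C_j(t)\le w$ for $t_1\le t\le t_2$. Let $G_j$ be the event that $j\in A_{t_2}$ and that*
$$M_j(t)\ge\tfrac12e^{-L}\quad\text{and}\quad\sum_kM_k(t)\le e^L\qquad\text{for }t_1\le t\le t_2.\tag{8}$$
*Then*
$$P_r(j\in A_{t_1},\ G_j\text{ fails})\le\frac KL+K\big(h+h^2(t_2-t_1)\big)e^{2L+rw}.$$
*If $t_1=0$, the same bound holds for $P_r(G_j\text{ fails})$.*

*Proof.* By (7), or by (I) if $t_1=0$, we may assume $M_j(t_1)>e^{-L}$ at a cost of $K/L$. The supermartingale $\sum_kM_k$ starts at one, so it ever exceeds $e^L$ with probability at most $e^{-L}$.

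Stop the process when (8) first fails. Before then, (4) gives $x_j\ge\frac12e^{-2L-rw}$, so $E\zeta_j^2\le4h^2e^{2L+rw}$. Since $\log(1+\zeta)\ge\zeta-\zeta^2$ for $\zeta\ge-\frac12$,
$$\log\frac{M_j(t)}{M_j(t_1)}\ge\sum(\zeta_j-E\zeta_j)-\sum(\zeta_j^2+h^2).$$
Apply Doob's inequality to the first sum and Markov's inequality to the second. It follows that $M_j$ halves with probability at most $Kh^2(t_2-t_1)e^{2L+rw}$. Finally, if (8) holds, the conditional probability that $j\notin A_{t_2}$ is at most $e^{-x_j/h}\le2he^{2L+rw}$. ∎

## 4 Convergence with Heavy-Tailed Learning Times

We now assume the hypotheses of Theorem 2.1. Summing over dyadic intervals in (H) gives
$$\int_{r>y}\frac{d\mu_l}{r}\le Ky^{\gamma-1},\qquad\int\min(B,1/r)\,d\mu_l\le KB^{1-\gamma}\tag{9}$$
for all $y,B>0$. By (5) and (9),
$$P_r(|A_t|>1)\le\frac{K}{r\sqrt{1+\tau^2t}},\qquad P(|A_t|>1)\le K(1+\tau^2t)^{-\gamma/2}.\tag{10}$$

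### 4.1 The slack of a set of actions

For nonempty $S\subseteq S^l$, write $\bar x_S=\sum_{j\in S}\bar x_j$, and define $m_S(t)$ likewise. The *slack* of $S$ is
$$\sigma_t(S)=P(A_t\cap S\ne\emptyset)-\bar x_S.$$
It is the mass of agents who will still use $S$, less the mass that the equilibrium requires. We call $S$ a *cut* if $S\ne S^l$. Note that $\sigma_t(S^l)=0$.

The inequalities $\sigma_t\ge0$ are Artstein's (1983) conditions for $\bar x$ to be the distribution of a selection from $A_t$. The slack is nonincreasing in $t$ and submodular in $S$. Since $I_t\in A_t$,
$$P(A_t\cap S\ne\emptyset,\ I_t\notin S)=\sigma_t(S)+\bar x_S-m_S(t).\tag{11}$$
Integrating over the level sets of $C(t)$ gives, in each population,
$$E\max_{j\in A_t}C_j(t)-\bar x\cdot C(t)=\int_{\min C(t)}^{\max C(t)}\sigma_t\big(\{j:C_j(t)>\lambda\}\big)\,d\lambda.\tag{12}$$

**Proposition 4.1** *There are $\Theta\ge1$ and $\tau_0>0$ such that, for every $\tau\le\tau_0$, every cut $S$ and every $t$,*
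$$\sigma_t(S)\ge R_t^{-\gamma},\qquad\text{where }R_t=\Theta\sqrt{1+\tau^2t}.$$

*Proof of Theorem 2.1.* Apply Proposition 4.1 to $\{j\}$ and to its complement. This gives
$$P(A_t=\{j\})\le\bar x_j\le P(j\in A_t).$$
The number $m_j(t)=P(I_t=j)$ lies between the same bounds, which differ by at most $P(|A_t|>1)$. Both assertions now follow from (10). ∎

### 4.2 Proof of Proposition 4.1

We choose three large constants $a$, $\Theta$ and $\bar a$, in that order, and then take $\tau$ small. The constants $K$ and $\kappa$ depend on none of these choices.

By Lemma 3.1, $P(j\notin A_0)\le Ee^{-x_j(0)/\tau}$, which tends to zero with $\tau$. So every cut has $\sigma_0(S)\ge\frac12\min_j\bar x_j$. Suppose that the proposition first fails at time $t^*$, and put $R=R_{t^*}$. Since $\Theta$ is large, $t^*\ge1$.

The slack cannot fall far in one round. If $j\in A_t\setminus A_{t+1}$, then $j$ is played in round $t$ and never again. By Lemma 3.1, this has probability at most $E_r[x_je^{-x_j/h}]\le h$. It also implies $|A_t|>1$, so (5) gives a second bound. Taking the geometric mean of the two bounds and integrating over $r$, we get
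$$\sigma_t(S)-\sigma_{t+1}(S)\le K\sqrt\tau\,(1+\tau^2t)^{-\gamma/2}.$$
For small $\tau$, therefore,
$$\sigma_t(S)\ge\tfrac12R_t^{-\gamma}\qquad\text{for all cuts }S\text{ and all }t\le t^*.\tag{13}$$

**Step 1: cumulative payoff differences are at most of order $R$.** Let $B$ be the larger of $R$ and $\max_{t\le t^*}\|C(t)\|$.

Consider an agent with $r\le1/B$, and put $Z=\sum_jM_j$. Up to time $t^*$, (4) gives $M_j/Z\le e\,x_j$. By Lemma 3.1, the relative increment of $Z$ has mean at least $-h^2$, and second moment at most $\sum_j(M_j/Z)\,2h^2o_j\le Kh^2$. Hence $E_r\log Z(t)\ge-Kh^2t$. By (4),
$$E_r\big[\max_jC_j(t)-\Pi(t)\big]\le B+Kr\tau^2t\le KB.$$

For agents with $r>1/B$ we use (6). By (9), the average regret against live actions is then at most $KB^{1-\gamma}$. By (3), the weighted sum over populations of the quantities (12) is also at most $KB^{1-\gamma}$.

By (13), every integrand in (12) is at least $\frac12R^{-\gamma}$. Thus $\|C(t)\|R^{-\gamma}\le KB^{1-\gamma}$ for all $t\le t^*$, which forces $B\le KR$. So there is $K_1$ such that, in each population and for all $t\le t^*$,
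$$\|C(t)\|\le K_1R,\qquad\int_{\min C(t)}^{\max C(t)}\sigma_t\big(\{j:C_j(t)>\lambda\}\big)\,d\lambda\le K_1R^{1-\gamma}.\tag{14}$$

**Step 2: slow agents keep all their actions.** Let $r\le a/R$, so that $h^2t^*\le a^2/\Theta^2$. Apply Lemma 3.3 on $[0,t^*]$ with $w=K_1R$. Its bound is at most
$$K/L+K(\tau+a^2\Theta^{-2})\,e^{2L+K_1a}.\tag{15}$$
Given $a$ and any $\epsilon\in(0,\frac12)$, we can choose $L$, then $\Theta$ large and $\tau$ small, so that
$$P_r(A_{t^*}\ne S^l)\le\epsilon\qquad\text{for all }r\le a/R.\tag{16}$$

Next fix $L_0\geq 1$ for which the first term of (15) is at most $\frac14$. For large $\Theta$ and small $\tau$, (8) holds with $L=L_0$ with probability at least $\frac12$. If also $C_j(t)\ge\max_kC_k(t)-1/r$, then (4) gives $P_r(I_t=j)\ge\frac14e^{-2L_0-1}$. Call this number $2\kappa_1$, and require $\epsilon\le\kappa_1$. For $r\le a/R$ and $t\le t^*$ we obtain
$$P_r(A_t=S^l,\ I_t=j)\ge\kappa_1\qquad\text{if }C_j(t)\ge\max_kC_k(t)-1/r.\tag{17}$$
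The constant $\kappa_1$ does not depend on $a$ or $\Theta$.

**Step 3: a scarce set of actions is always near the top.** For $q\ge1$, put $D(q)=\kappa_2q^{-1/\gamma}R$. By (H), we can fix $\kappa_2\le1$ so that
$$\kappa_1\,\mu_l\big(0,1/D(q)\big]\ge6qR^{-\gamma}\qquad\text{whenever }D(q)\ge1.\tag{18}$$
Put $F(q)=\max\{2q,\ 10K_1q^{1/\gamma}/\kappa_2\}$.

Consider a population in which some cut has $\sigma_{t^*}<R^{-\gamma}$. It has fewer than $2^n$ cuts. So among the first $2^n$ numbers $1,F(1),F(F(1)),\dots$ there is a $q$ for which no cut has $R^\gamma\sigma_{t^*}$ in $[q,F(q))$. Fix this $q$ and write $D=D(q)$. Then $q\le K$ and $\kappa R\le D\le R$. We take $a\ge20R/D$ and $\Theta\ge a$, so that $D\geq1$.

Call a cut *tight* if $\sigma_{t^*}<qR^{-\gamma}$. Let $S$ be a tight cut that is minimal under inclusion. We claim that every tight cut $S'$ contains $S$.

If $S$ and $S'$ were disjoint, then $A_{t^*}$ would meet both with probability
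$$\sigma_{t^*}(S)+\sigma_{t^*}(S')-\sigma_{t^*}(S\cup S')<2qR^{-\gamma}.$$
By (16) and (H), this probability is at least $\kappa a^\gamma R^{-\gamma}$, which is a contradiction for large $a$. So the two cuts intersect. Submodularity and (13) give $\sigma_{t^*}(S\cap S')<2qR^{-\gamma}\le F(q)R^{-\gamma}$. Hence $S\cap S'$ is tight, and by minimality it equals $S$. This proves the claim.

Now let $i\in S$ and $t\le t^*$. A cut that omits $i$ is not tight, so its slack at time $t$ is at least $F(q)R^{-\gamma}$. This applies to every level set in (14) with $\lambda\ge C_i(t)$. Therefore
$$\max_kC_k(t)-C_i(t)\le\frac{K_1R}{F(q)}\le\frac D{10}\qquad(i\in S,\ t\le t^*).\tag{19}$$

**Step 4: the other actions are usually far from the top.** Let $t_1<t^*$ be the last time at which $\sigma_t(S)\ge2qR^{-\gamma}$. Such a time exists because $\Theta$ is large.

Call a round $t\in(t_1,t^*)$ *separated* if $C_j(t)\le\max_kC_k(t)-D$ for every $j\notin S$. In any other round of this interval, apply (17) to the agents with $r\le1/D$. By (18), the left side of (11) is then at least $6qR^{-\gamma}$.

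Sum (11) over $t_1<t<t_2$, for any $t_2\in(t_1,t^*]$. By (2) and (14), the sum is at most $2qR^{-\gamma}(t_2-t_1)+KR/\tau$. So the number of these rounds that are not separated is at most
$$\tfrac13(t_2-t_1)+KR^{1+\gamma}/\tau.\tag{20}$$

**Step 5: few agents abandon $S$ after $t_1$.** Let $\mathcal L$ be the event that $A_{t_1}$ meets $S$ but $A_{t^*}$ does not. Then
$$P(\mathcal L)=\sigma_{t_1}(S)-\sigma_{t^*}(S)>R^{-\gamma}.\tag{21}$$
We contradict this by considering three ranges of speeds.

*Slow agents, $r\le a/R$.* By (16) and (H), they contribute at most $Ka^\gamma\epsilon R^{-\gamma}$ to $P(\mathcal L)$.

*Fast agents, $r>\bar a/R$.* By (13), $\frac12R_{t_1+1}^{-\gamma}\le\sigma_{t_1+1}(S)<2qR^{-\gamma}$, so $R_{t_1}\ge\kappa R$. The event $\mathcal L$ implies $|A_{t_1}|>1$. Hence (10) gives $P_r(\mathcal L)\le K\Theta/(rR)$. By (9), these agents contribute at most $K\Theta\bar a^{\gamma-1}R^{-\gamma}$.

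*Intermediate agents, $a/R<r\le\bar a/R$.* Put
$$L=rD/20\in[1,\bar a],\qquad t_2=\min\big\{t^*,\ t_1+\lceil h^{-2}e^{-10L}\rceil\big\}.$$
By (19), Lemma 3.3 applies on $[t_1,t_2]$ to each $i\in S$, with $rw=2L$. For small $\tau$ its bound is at most $K/L$. So, outside an event of probability $K/L$, an agent for whom $A_{t_1}$ meets $S$ satisfies $G_i$ for some $i\in S$. If $t_2=t^*$, then $G_i$ excludes $\mathcal L$.

Suppose instead that $t_2<t^*$. Then $t_2-t_1\ge R^2\tau^{-2}\bar a^{-2}e^{-10\bar a}$. Since $R^2\ge R^{1+\gamma}$, (20) shows that at least $\frac12(t_2-t_1)$ rounds in $(t_1,t_2)$ are separated, once $\tau$ is below a threshold independent of $R$.

Let $j\notin S$. On $G_i$, in every separated round, (4), (8) and (19) give
$$x_j\le\frac{M_j}{M_i}\,e^{r(C_j-C_i)}\le2e^{2L}e^{-18L}.$$
For small $\tau$ we have $he^{16L}\le1$. So Lemma 3.1 gives $\Gamma_j\ge\kappa h^2e^{16L}$ in these rounds, and $\sum_{s<t_2}\Gamma_j(s)\ge\kappa e^{6L}$ on $G_i$. The process $\sqrt{M_j(t)}\exp\big(\frac12\sum_{s<t}\Gamma_j(s)\big)$ is a martingale with mean at most one. Hence
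$$P_r\big(G_i,\ M_j(t_2)>e^{-L}\big)\le e^{L/2}\exp(-\kappa e^{6L})\le K/L.$$
Together with (7), this shows that $A_{t_2}\subseteq S$ on $G_i$, outside an event of probability $K/L$. This again excludes $\mathcal L$.

In both cases $P_r(\mathcal L)\le K/L\le K/(rR)$. By (9), intermediate agents contribute at most $Ka^{\gamma-1}R^{-\gamma}$.

Adding the three contributions,
$$P(\mathcal L)\le K\big(a^{\gamma-1}+a^\gamma\epsilon+\Theta\bar a^{\gamma-1}\big)R^{-\gamma}.$$
Since $\gamma<1$, we can make the first term small by the choice of $a$, the second by the choice of $\epsilon$ and $\Theta$, and the third by the choice of $\bar a$. This contradicts (21). None of the conditions imposed on $\tau$ depends on $t^*$, so the proposition follows. ∎

## 5 Failure of Convergence with Finite Mean Learning Times

In a conservative game, the mean strategy can approach equilibrium only if cumulative payoff differences become large. When learning times have finite mean, agents lock in too quickly for this to happen.

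*Proof of Theorem 2.2.* Let $B$ be a profile of vectors. By (4) and Jensen's inequality, each agent satisfies
$$\Pi(t)+x(t)\cdot(B-C(t))\le\frac1r\log\sum_jM_j(t)e^{rB_j}.$$
Each $M_j$ is a supermartingale. By Jensen's inequality, (I) and Hoeffding's lemma, the $E_r$-expectation of the right side is at most
$$\frac1r\log\sum_jm_j(0)e^{rB_j}\le m(0)\cdot B+\|B\|^2.$$
Average over speeds, take the weighted sum over populations, and use (3) with equality. This gives
$$\langle m(t)-\bar x,\ C(t)-B\rangle\ge\langle\bar x-m(0),B\rangle-K\|B\|^2.$$
Let $B$ be a small positive multiple of $\bar x-m(0)$. The right side is then positive, so
$$|m(t)-\bar x|\,\big(1+\|C(t)\|\big)\ge\kappa\qquad\text{for all }t.\tag{22}$$

By (5), almost every agent locks in, so $m(t)$ has a limit $m(\infty)$. In each population, $|m(t)-m(\infty)|\le P(|A_t|>1)$. The function $\sqrt t\,e^{-\kappa\tau r\sqrt t}$ tends to zero as $t\to\infty$, and is bounded by the integrable function $1/(\kappa\tau r)$. So (5) and dominated convergence give $P(|A_t|>1)=o(t^{-1/2})$.

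If $m(\infty)=\bar x$, it follows that $|m(t)-\bar x|=o(t^{-1/2})$, and hence that $\|C(t)\|=o(t^{1/2})$. This contradicts (22). By (G1), the limit is not an equilibrium. ∎

Heavy tails alone do not produce convergence either. In the continuous-time limit of a conservative game, $M(t)=x(0)$, and (22) holds for any distribution of speeds when $m(0)\neq\bar x$. By (3) and (4), the convex function
$$\sum_l\omega_l\,E\Big[\frac1r\log\sum_jx_j(0)e^{rC^l_j}\Big]-\langle\bar x,C\rangle$$
vanishes along the solution. Its asymptotic slope in direction $C$ is $\sum_l\omega_l(\max_jC^l_j-\bar x^l\cdot C^l)$, which is positive unless $\|C\|=0$. So $\|C(t)\|$ stays bounded, and (22) keeps $m(t)$ away from $\bar x$. Theorem 2.1 therefore depends on the lock-in that the continuity equation leaves out.

## 6 Applications

### 6.1 $2\times2$ asymmetric games

Consider a $2\times2$ game with an interior equilibrium. Put $\lambda_U=u_{11}-u_{21}+u_{22}-u_{12}$, and define $\lambda_V$ in the same way. Lahkar and Seymour (2008, Proposition 9.1 and Appendix A.4) find periodic solutions when $\lambda_U\lambda_V<0$.

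In that case the equilibrium is unique, and the game is conservative with weights $\omega_1=|\lambda_V|$ and $\omega_2=|\lambda_U|$. Our results therefore apply to all of these games. Under (I) and for small positive steps, the cycle always dies out. Under (H) it ends exactly at the mixed equilibrium. With a common step size it ends elsewhere, unless the mean starts at equilibrium.

### 6.2 Finite populations

Lock-in also makes the continuum a good approximation over an infinite horizon. Let each population have $N$ agents, with $N$ even in the one-population case. Draw their speeds and initial strategies independently, and use a fresh uniformly random matching in each round. Write $m^N(t)$ for the profile of average mixed strategies.

**Corollary 6.1** *Under the hypotheses of Theorem 2.1, for each $\tau\le\tau_0$,*
$$\lim_{N\to\infty}E\sup_{t}|m^N(t)-m(t)|=0.$$
*In particular, $\limsup_{t\to\infty}|m^N(t)-\bar x|$ tends to zero in probability as $N\to\infty$.*

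*Proof.* Fix $t$. Tracing matches backwards from two given agents involves at most $2^{t+1}$ agents. With probability tending to one as $N\to\infty$, these are all distinct. The two agents' histories are then independent and distributed as in the continuum. So, up to time $t$, population averages of bounded functions of speed and strategy converge in $L^2$ to their continuum values.

For each agent, let $j$ be her most probable action at time $t$, and put $\chi_t=\min\{1,(1-x_j(t))/(\underline uh)\}$. While she plays $j$, the quantity $1-x_j$ is multiplied by at most $1-\underline uh$ in each round, whatever her opponents do. So she ever plays another action with conditional probability at most $\chi_t$. It follows that
$$E\sup_{s\ge t}|x(s)-x(t)|\le2E\chi_t$$
in both the finite and the continuum models. In the continuum, $E\chi_t\to0$ as $t\to\infty$, by lock-in and dominated convergence. Let $N\to\infty$ and then $t\to\infty$. ∎

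## 7 Discussion and Conclusion

Absorption at pure strategies is usually regarded as a defect of Cross's rule. In a large population it can be what produces a mixed equilibrium. Under the hypotheses of Theorem 2.1, fast learners commit early, while slower ones keep responding to payoffs and correct the shares that the fast ones leave behind. The final state is the one Nash described, in which nobody randomizes and the population plays the equilibrium.

The results have several limits. They do not cover all tails with infinite mean. In particular, uniformly distributed speeds, for which $\gamma=1$, remain open. The proof gives no useful numerical value for $\tau_0$. Theorem 2.2 rules out exact convergence, but does not say whether the error vanishes with $\tau$. Finally, we have not treated boundary equilibria or continua of equilibria. At a boundary equilibrium exact convergence is impossible, since a positive mass of agents locks in to each unused action. Whether approximate convergence holds there is a natural next question.

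## A Appendix

Constants in this appendix depend only on $n$ and $\underline u$.

### A.1 Proof of Lemma 3.1

While $j$ is not played, $x_j$ is multiplied in each round by a factor in $[1-h,1-\underline uh]$. So $j$ is played again with probability at most $\sum_kx_j(1-\underline uh)^k$. It is never played with probability at most $\prod_k(1-x_j(1-h)^k)$. This proves part 1.

Put $g_j=c_j-x\cdot c$ and $W_j=x_j(t+1)/x_j(t)-1$. Then $W_j=hu_to_j$ if $j$ is played, and $W_j=-hu_t$ otherwise. Hence
$$1+\zeta_j=(1+W_j)e^{-hg_j},\qquad EW_j=hg_j,\qquad EW_j^2\le h^2o_j,\qquad|g_j|\le1-x_j.$$
Part 2 follows, using $1-y^2\le(1+y)e^{-y}\le1$ for $|y|\le1$.

Since $E(1+\zeta_j)\le1$, we have $\Gamma_j\ge\operatorname{Var}\sqrt{1+\zeta_j}$. Conditioning on whether $j$ is played,
$$\Gamma_j\ge e^{-h}x_j(1-x_j)\Big(\sqrt{1+h\underline uo_j}-\sqrt{1-h\underline u}\Big)^2\ge\frac{e^{-h}\underline u^2h^2o_j}{4(1+ho_j)}.$$
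For the last assertion, let $c'$ be the mean payoff given that $j$ is not played, so that $g_j=(1-x_j)(c_j-c')$. Then
$$E\sqrt{1+W_j}\le1+\frac{\sqrt{1+ho_j}}{o_j}-\frac h2(1-x_j)c'.$$
Therefore $\Gamma_j\ge h(1-x_j)c_j-2h\sqrt{1+ho_j}/(ho_j)$. This is at least $h(c_j-\underline u/4)$ when $ho_j$ is large. ∎

### A.2 Division of time into epochs

To prove Proposition 3.2, we divide the agent's history into epochs. We show that there are few epochs, and that within one epoch $M_j$ seldom falls far while $j$ stays live.

Put $\alpha=4/\underline u$. We choose a large $\beta$, then a small $\eta$, then $\Lambda=80\alpha/\eta$, and finally a small $h_0$. The construction also uses an integer $\nu\ge1$, on which no constant depends.

Condition on the history at the start of an epoch, and relabel that time as $0$. Put $X_j(t)=M_j(t)/M_j(0)$. Call action $j$ *heavy* if $x_j(0)>\Lambda h$, and *light* otherwise. Let $\ell(t)$ be the total probability of the light actions. Until one of them is played,
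$$\ell(t)\le n\Lambda h(1-\underline uh)^t\le\tfrac14.\tag{23}$$
If there is only one heavy action, the epoch ends just after a light action is first played. It may last forever.

Suppose now that there are at least two heavy actions. For heavy $j$ define
$$y_j(t)=x_j(0)\exp\Big(h\sum_{s<t}c_j(s)\Big),\qquad J_j(t)=h\sum_{k\ne j,\ k\text{ heavy}}\frac{y_k(t)}{y_j(t)},\qquad H_j(t)=h\sum_{s<t}J_j(s).$$
These quantities are non-random, and $x_k/x_j=X_ky_k/(X_jy_j)$. The sum $H_j$ measures the exposure of $X_j$ to noise. We have
$$e^{-h(c_j-\underline u)}\le\frac{J_j(t+1)}{J_j(t)}\le e^h.\tag{24}$$
Since $J_j(0)\le1/\Lambda\le\eta$, it follows that $J_j\le\eta+2H_j$. For distinct heavy $j$ and $k$ we have $J_jJ_k\ge h^2$, so $H_j+H_k\ge2h^2t$.

Let $T$ be the first time at which $h^2t\ge\eta$ or two heavy actions have $H_j\ge\eta$. Let $i$ maximize $H_j(T)$, and call the other heavy actions *bystanders*. By the preceding bounds, for every bystander $k$ and every $t\le T$,
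$$H_i(T)\ge\eta,\qquad h^2T\le2\eta,\qquad H_k(T)\le2\eta,\qquad J_k(t)\le5\eta.\tag{25}$$

The state is in the *narrow range* if $X_i\le\beta$ and every bystander has $X_k\in[\frac12,\beta]$. It is in the *wide range* if $X_i\le\beta$ and every bystander has $X_k\in[\frac14,2\beta]$. A time $t\le T$ is *regular* if no light action was played before $t$, and the state has been in the wide range at all times up to $t$.

Let $\hat o_j=\sum_{k\ne j,\ k\text{ heavy}}x_k/x_j$. At regular times $\hat o_j\le o_j\le1+2\hat o_j$ for heavy $j$. Hence
$$ho_j\le h+\frac{4\beta J_j}{X_j},\qquad ho_i\ge h\hat o_i\ge\frac{J_i}{4X_i}.\tag{26}$$

Put $\phi(t)=h^2t+\sum_kH_k(t)$, the sum being over bystanders. Then $\phi(T)\le2n\eta\le1$. The *checkpoints* are the two endpoints of each round before $T$ in which $\lfloor\nu\phi\rfloor$ increases. There are at most $2\nu$ of them. From any time to the first checkpoint at or after it (or to $T$, if there is none), $\phi$ increases by at most $1/\nu$.

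The epoch ends at the first time $t$ for which one of the following holds:

- $t=T$;
- $t$ is not regular;
- $t$ is a checkpoint, and the state has left the narrow range at or before $t$.

We shall use the bound
$$P(\text{the epoch ends with a bystander outside }[\tfrac14,2\beta])\le K/\nu.\tag{27}$$
To see this, apply Lemma 3.1, (25) and (26) at regular times. A bystander's $X_k$ moves by at most $8\beta h+40\beta\eta\le\frac18$ in one round. The absolute mean and the second moment of this move are at most $K$ times the increment of $\phi$. After the first exit from the narrow range, $X_k$ must therefore move by a further $\frac18$ while $\phi$ increases by at most $1/\nu$. Doob's inequality gives (27).

### A.3 An epoch can remove a heavy action

**Lemma A.1** *If there are at least two heavy actions, then with probability at least $\kappa$ the epoch ends at $T$, with no light action played and with $x_i(T)\le\Lambda h$.*

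*Proof.* We construct a law $\tilde P$ under which this event is likely, and which has bounded relative entropy with respect to $P$. In this proof $K$ does not depend on $\beta$ or $\eta$.

Write $J=J_i$ and $X=X_i$. Put $b(t)=h\sum_{t\le s<T}J(s)$, so that $b(0)\ge\eta$. Let $T'\le T$ be the first time at which $b\le\alpha J$. Set
$$\rho(t)=\frac{b(\min(t,T'))}{b(0)}>0,\qquad v=\begin{cases}3J/(\underline ub)\le\frac34&\text{for }t<T',\\ 1&\text{for }t\ge T'.\end{cases}$$

Let $\hat x$ be $x$ conditioned on the heavy actions. Under $\tilde P$, the agent plays $i$ with probability $(1-v)\hat x_i$, and each bystander $k$ with probability $(1+v'/c_k)\hat x_k$. Here $v'$ is chosen so that these probabilities sum to one, which gives
$$\underline u\,v/\hat o_i\le v'\le v/\hat o_i.$$
The update (1) and the law of the payoff given the action are unchanged. We stop if $X>20\rho^2$ or a bystander leaves $[\frac12,\beta]$. With $\beta\ge20$, all times before stopping are regular.

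*Size of the change.* Before stopping, and for $t\le T'$, (26) gives $1/\hat o_i\le80h\rho^2/J$. Hence for $t<T'$,
$$v'\le Kh/\eta,\qquad v^2/\hat o_i\le KhJ/b(0)^2.$$
At $T'$ the same bound gives $x_i\le80\alpha h/\eta=\Lambda h$. After that $i$ is not played, so $x_i$ is multiplied by at most $1-\underline uh$ in each round, and $1/\hat o_i\le2x_i$. Altogether,
$$v'\le Kh/\eta\le1\ \text{ in every round},\qquad\sum_thv'\le K,\qquad\sum_tv^2/\hat o_i\le K/\eta.\tag{28}$$

The $\chi^2$-divergence of the new action distribution from $\hat x$ is at most $v^2/(\underline u\hat o_i)$. So the relative entropy in one round is at most $v^2/(\underline u\hat o_i)+2\ell$. By (23) and (28), the relative entropy of the stopped path is at most $K/\eta$.

*Drifts.* Under an action distribution $\pi$, the mean of $W_j$ is $h(\pi_jc_j/x_j-\pi\cdot c)$. Therefore
$$\tilde EW_i=hg_i-h(1-\hat x_i)(vc_i+v')+O(h\ell),\qquad\tilde EW_k=hg_k+h\hat x_i(vc_i+v')+O(h\ell).$$
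The lower bound on $v'$ gives $(1-\hat x_i)(vc_i+v')\ge\underline uv$ and $\hat x_i(vc_i+v')\le Kv'$. Put $\epsilon_t=h^2+h\ell(t)$, so that $\sum_{t<T}\epsilon_t\le3\eta$. We obtain
$$\tilde E\zeta_i\le-\tfrac23h\underline uv+K\epsilon_t,\qquad-K\epsilon_t\le\tilde E\zeta_k\le K(\epsilon_t+hv').$$

*Action $i$.* For $t<T'$ we have $\frac23h\underline uv=2hJ/b$ and $\rho(t+1)/\rho(t)=1-hJ/b$. So $X\rho^{-2}\exp(-K\sum_{s<t}\epsilon_s)$ is a supermartingale. For small $\eta$, the probability of stopping with $X>20\rho^2$ is at most $\frac1{10}$.

*Bystanders.* By (28), the running product of the factors $1+\tilde E\zeta_k$ stays in $[1-K\eta,K']$, for a constant $K'$ independent of $\beta$ and $\eta$. Take $\beta=\max(20,2K')$.

Dividing $X_k$ by this product gives a martingale that starts at one. The one-round likelihood ratio is at most $K$, so (25), (26) and Lemma 3.1 give $\sum_t\tilde E\zeta_k^2\le K\beta\eta$. For small $\eta$, Doob's inequality shows that all these martingales stay in $[\frac34,\frac54]$ with probability at least $\frac9{10}$. In that case no bystander leaves $[\frac12,\beta]$.

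So with $\tilde P$-probability at least $\frac12$ we reach $T$ without stopping, and the event of the lemma occurs. If $p_0$ is the $P$-probability of this outcome, the data-processing inequality gives $\frac12\log(1/p_0)\le K/\eta+\log2$. ∎

From now on $\beta$, $\eta$ and $\Lambda$ are fixed, and constants may depend on them.

### A.4 Live actions seldom fall far

**Lemma A.2** *There is $\delta\in(0,\underline u/4)$ such that, for every non-random $s\le T$ and every $\epsilon\in(0,1]$,*
$$E\big[\min(1,x_i(s)/h)\,;\ s\text{ is regular},\ X_i(s)\le\epsilon\big]\le K\epsilon^\delta.$$

*Proof.* We drop the subscript $i$. Fix $z_0\in(0,1]$, and for $t\le s$ put
$$b(t)=z_0+h\sum_{t\le t'<s}J(t')+\alpha\max_{t\le t'\le s}J(t').$$
By (24), $hJ\le b(t)-b(t+1)\le hJ\big(1+\alpha(c-\underline u)\big)$. Also $b\ge\alpha J$. So $d=\log(b(t)/b(t+1))$ satisfies
$$hJ/b\le d\le KhJ/b,\qquad d\le h(c-\underline u/2).\tag{29}$$

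Choose a small $\lambda>0$, then a small $p\le\frac18$, and set $\delta=p\underline u/4$. Define
$$z=\frac Xb,\qquad\theta=\frac{\lambda z}{1+\lambda z},\qquad f=\frac{X^p\,b^{-p-\delta}}{1+\lambda z}.$$
With $\psi=e^d(1+\zeta)-1\ge-2h$, we have
$$\frac{f(t+1)}{f(t)}=\frac{(1+\zeta)^p\,e^{(p+\delta)d}}{1+\theta\psi}.$$

At a regular time, Lemma 3.1, (26) and (29) give $E\psi\ge d-2h^2$ and $E\psi^2\le K(h^2+d/z)$. We use $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-\frac12$, and $\theta^2/z\le\lambda\theta$. For small $\lambda$ these give
$$E(1+\theta\psi)^{-1}\le1-\tfrac12\theta d+Kh^2.$$
By Jensen's inequality, $E(1+\zeta)^p\le e^{-p\Gamma}$. The factor $(1+\zeta)^p$ increases with $\zeta$ and the factor $(1+\theta\psi)^{-1}$ decreases, so they are negatively correlated. Thus
$$E\frac{f(t+1)}{f(t)}\le\exp\big(-p\Gamma+(p+\delta)d-\tfrac12\theta d+Kh^2\big).$$

The exponent is at most $Kh^2$ in each of three cases.

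- If $\theta\ge4p$, then $(p+\delta)d\le\frac12\theta d$.
- If $ho\ge K_0$, then Lemma 3.1 and (29) give $\Gamma\ge d+h\underline u/4\ge(1+\underline u/4)d$.
- Otherwise $z\le8p/\lambda$ and $\Gamma\ge\kappa h^2o$. By (26) and (29), $\Gamma\ge\kappa d/z$, which is at least $2d$ for small $p$.

Hence $f(t)e^{-Kh^2t}\mathbf 1\{t\text{ is regular}\}$ is a supermartingale. Since $f(0)\le\lambda^{-p-\delta}$ and $h^2T\le1$, we get $E[f(s);\,s\text{ is regular}]\le K$.

At time $s$ we have $b=z_0+\alpha J$. If $s$ is regular and $z_0/2<X(s)\le z_0$, then (26) gives
$$\min(1,x_i/h)\le\min(1,4z_0/J)\le Kz_0/b\le K(z_0/b)^{p+\delta}\le Kz_0^\delta f(s).$$
Take expectations and sum over $z_0=\epsilon,\epsilon/2,\epsilon/4,\dots$ ∎

**Lemma A.3** *Let $0<\epsilon<\frac18$ and $\nu=\lceil\epsilon^{-\delta/2}\rceil$. Let $t_e$ be the earlier of the end of the epoch and a given non-random time. Then for every action $j$,*
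$$P\big(j\in A_{t_e},\ X_j(t_e)\le\epsilon\big)\le K\epsilon^{\delta/2}.$$

*Proof.* Suppose that $j$ is light. Since $\zeta_j\ge-2h$, the event requires $t_e\ge\log(1/\epsilon)/(3h)$. It also requires that $j$ be played at some time, but not before round $t_e-1$. While $j$ is not played, $x_j(t)\le\Lambda h(1-\underline uh)^t$. So the probability is at most $K\epsilon^{\underline u/3}$.

If $j$ is the only heavy action, then $x_j$ does not decrease before the last round, and $h\sum_tg_j\le h\sum_t\ell\le Kh$. So $X_j(t_e)\ge\frac12$. If $j$ is a bystander, then $X_j(t_e)\ge\frac18$. In both cases the event is empty.

There remains $j=i$. Outside the event in (27), there are two ways to have $X_i(t_e)\le\epsilon$.

First, $t_e$ may be regular. It is then a checkpoint, or $T$, or the given time. Apply Lemma 3.1(1) and Lemma A.2 at each of these non-random times. The total probability is at most $K\nu\epsilon^\delta$.

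Second, a light action may be played at the regular time $s=t_e-1$. Then $X_i(s)\le2\epsilon$ and $x_i(s+1)\le x_i(s)$. By (23), Lemma 3.1(1) and Lemma A.2, the probability is at most
$$\sum_sn\Lambda h(1-\underline uh)^s\,K\epsilon^\delta\le K\epsilon^\delta.$$

The total is at most $K(1/\nu+\nu\epsilon^\delta)\le K\epsilon^{\delta/2}$. ∎

### A.5 Proof of Proposition 3.2

Let $N$ be the total number of epochs. On the event of Lemma A.1, the light actions stay light and $i$ becomes light. By (23), an epoch with one heavy action lasts forever with probability at least $\kappa$. So from the start of any epoch, the conditional probability that at most $n$ epochs remain is bounded below. Hence, uniformly in $\nu$,
$$P(N>k)\le Ke^{-\kappa k}.\tag{30}$$

For the first bound in (5), put $k=\lfloor h\sqrt t\rfloor$, which we may assume is positive. If $|A_t|>1$, the final epoch has not begun by time $t$. So either $N>k$, or one of the first $k$ epochs has finite length greater than $t/k\ge k/h^2$. By (25), such an epoch has only one heavy action. By (23), each epoch has such a length with probability at most $Ke^{-\underline uk}$. With (30), this proves the first bound.

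For the second, fix $k\ge3$, put $\epsilon=e^{-k}$, and choose $\nu$ as in Lemma A.3. Suppose that $j\in A_t$, that $M_j(t)\le e^{-k^2}M_j(0)$, and that $N\le k$. Then in one of the first $k$ epochs, cut off at time $t$, $M_j$ is multiplied by at most $\epsilon$, and $j$ is live at its end. By Lemma A.3 and (30),
$$P\big(j\in A_t,\ M_j(t)\le e^{-k^2}M_j(0)\big)\le Ke^{-\kappa k}+Kke^{-\delta k/2}.$$
Multiplying by $2k+1$ and summing over $k$ and $j$ gives the second bound. ∎
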